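\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\simplex}{\mathcal{W}}
\newcommand{\inner}[2]{\left\langle#1, #2\right\rangle}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Dirichlet}{Dirichlet}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Detection Delay Without Regret Bounds:\\ A Short Proof for Restarting Universal Portfolios}
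\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The restarting universal portfolio of Liu, Prinster, and Orabona detects a distribution shift with a delay that is logarithmic in the unknown shift time.
  The original proof combines the Cover--Ordentlich regret theorem with Bernstein's inequality for the log-returns of a constant bet.
  We give a short proof that uses neither.
  The idea is to bound the expected \emph{reciprocal} of the wealth.
  On an explicit rectangle of portfolios, the identity $(1+u)(1-u) = 1-u^2$ shows that it shrinks geometrically after the shift, and the inequalities of Jensen and Markov then bound the whole tail of the delay.
  This gives the full theorem for the same detector, with better constants, and the post-shift observations need not be independent or identically distributed.
  We also shorten the proof of the accompanying lower bound.
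\end{abstract}

\section{Introduction}
\label{sec:intro}

A model in deployment may see months of ordinary inputs before their distribution changes.
A monitor for such a model has to stay silent through this period, whatever its length, and still react soon after it ends.
Its analysis therefore has two parts: a bound on the probability of \emph{ever} raising a false alarm, and a bound on the \emph{delay} after a shift at an unknown time $t_0$.

In testing by betting~\citep{shafer2021testing}, the first part is easy.
The evidence is the wealth of a gambler who has no edge under the null, and Ville's inequality~\citep{ville1939etude} limits the chance that it reaches $1/\alpha$.
The conditional conformal test martingales of \citet{shaer2026testing} are wealth processes of this kind that compare each observation with a fixed reference dataset.
\citet{liu2026monitoring} choose their bets by restarting a three-asset universal portfolio at every round $s$ with capital $\pi_s$.
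Their main theorem settles the second part: for a shift of signal strength $\Delta > 0$, the expected delay is at most $n(t_0) + 170/\Delta^2$, where
\begin{equation}
    \label{eq:n}
    n(t_0) := \left\lceil \frac{20}{\Delta^2} \ln \frac{2}{\alpha \pi_{t_0 + 1}} + \frac{40}{\Delta^2} \ln \frac{40}{\Delta^2} \right\rceil,
\end{equation}
and the delay has an exponential tail beyond $n(t_0)$.

Their proof works with the logarithm of the wealth.
It invokes the regret theorem of \citet{cover1996universal} to compete with the best portfolio in hindsight, and identifies that portfolio with the best constant bet.
It then estimates the mean, variance, and range of the log-return of one good bet, determines when its growth overtakes the regret, and applies Bernstein's inequality.
However, the regret theorem covers every comparator on every sequence, which is much more than the problem requires.
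It is enough that the prior gives some mass to portfolios that profit from the shift.

In this paper, we turn this remark into a complete proof.
We contribute the following:
\begin{itemize}
    \item \textbf{A one-round inequality.}
    On a set of portfolios of prior mass at least $\Delta^2/80$, the reciprocal of the post-shift return has mean at most $1 - \Delta^2/16$ (Section~\ref{sec:reciprocal}).
    Checking this takes the area of a rectangle and the roots of a quadratic.
    \item \textbf{A short proof of the delay theorem.}
    The inequalities of Jensen and Markov then give
    \[
        \Prob\{\text{delay} > m\} \leq \frac{80}{\alpha \pi_{t_0+1} \Delta^2}\, e^{-\Delta^2 m/16} \quad \text{for every integer } m \geq 0,
    \]
    which implies all parts of the original theorem (Section~\ref{sec:guarantees}).
    The proof has no regret bound, no variance estimate, and no threshold that moves with $m$.
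    It assumes no result of \citet{liu2026monitoring}.
    \item \textbf{A shorter lower bound.}
    Separately, we reprove that a delay of order $\ln t_0$ is necessary.
    One change of measure suffices, and it improves the leading constant by the factor $4/(1-\alpha)$.
\end{itemize}

\paragraph{Abbreviated Related Work.}
The detector, its representation as a mixture, and the theorems that we reprove are due to \citet{liu2026monitoring}, and we know of no other proof of their delay bound.
The two general devices that we use are also known.
The first is to keep only part of the prior, as in the analysis of universal portfolios by \citet{blum1999universal}.
Closest to our work, \citet{orabona2026priors} follows \citet{orabona2024tight} in restricting the prior of a two-asset test to an interval of good bets.
He then bounds the expected rejection time through Jensen's inequality for the log-wealth and a stopping argument.
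With the reciprocal in place of the logarithm, no stopping argument is needed, and the tail bound comes at no extra cost.

The second device is Markov's inequality for a negative moment of the wealth, which \citet[Section~4.1]{forre2026bounds} studies for general test supermartingales.
His bound assumes control of the conditional negative moment of each betting factor.
The factors of our detector need not contract in this sense, since its bet can point the wrong way just after the shift, so we apply the device inside the mixture.
Similar steps are used in Bayesian nonparametrics to bound marginal likelihoods from below~\citep{ghosal2000convergence,shen2001rates,xing2009sufficient}.
What we add is the one-round inequality for the three-asset market, and the observation that it suffices for the whole theorem.
Appendix~\ref{app:related} gives further references.

\section{The Detector as a Mixture of Portfolios}
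\label{sec:mixture}

This section recalls the problem and the detector of \citet{liu2026monitoring}, and isolates the one property of the detector that the delay bound uses.
The proof is in Appendix~\ref{app:mixture}.

\subsection{Problem Setup}

A reference dataset $\sD_0$ consists of i.i.d.\ draws from a law $P$ on $\R$ with continuous distribution function $F$, and $\hat F_0$ denotes its empirical distribution function.
The test observations $X_1, X_2, \ldots$ are independent of each other and of $\sD_0$.
Under $H_0$, they all have law $P$.
Under the alternative, for some law $Q$ and some integer $t_0 \geq 0$,
\begin{equation}
    \label{eq:change-point}
    H_1: X_t \sim P \text{ for } t \leq t_0 \text{ and } X_t \sim Q \text{ for } t > t_0~.
\end{equation}
Let $\sF_t := \sigma(\sD_0, X_1, \ldots, X_t)$ and $\hat p_t := \hat F_0(X_t)$.
\emph{Throughout, $\sD_0$ is fixed, and probabilities and expectations are conditional on it.}

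\paragraph{Penalized Bets.}
A band width $\epsilon : [0,1] \to [0,1]$ is computed from $\sD_0$, and we write $\sD_0 \in \sG$ if $|\hat F_0(x) - F(x)| \leq \epsilon(\hat F_0(x))$ for all $x \in \R$.
Let $\kappa := 1/(1/2 + \max_p \epsilon(p)) \geq 2/3$.
Following \citet{shaer2026testing}, a bet $\eta \in [-1,1]$ on an outcome $p \in [0,1]$ multiplies the wealth by
\[
    b(\eta, p) := 1 + \kappa \big(\eta (p - 1/2) - |\eta| \epsilon(p)\big) \in [0,2]~.
\]
The signal strength of the shift is
\[
    \Delta := \big|\E_Q[\hat p_t - 1/2]\big| - \E_Q[\epsilon(\hat p_t)] \leq 1/2,
\]
where the subscript means that $X_t \sim Q$.

\subsection{The Restarting Universal Portfolio}

The market has three assets, called cash, up, and down, with returns
\[
    \bx_t = (x_t^0, x_t^+, x_t^-) := \big(1, b(1, \hat p_t), b(-1, \hat p_t)\big) \in [0,2]^3~.
\]
A portfolio is a point $\bw = (w^0, w^+, w^-)$ of the probability simplex $\simplex$.
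The prior $\mu$ on $\simplex$ is $\Dirichlet(1/2,1/2,1/2)$, whose density in the coordinates $(w^+, w^-)$ is $1/(2\pi\sqrt{w^0 w^+ w^-})$.

Let $(\pi_s)_{s \geq 1}$ be any positive weights that sum to one, and let $r_t := \sum_{s > t} \pi_s$.
Starting from $B_1 := \pi_1$, the detector computes
\begin{equation}
    \label{eq:allocation}
    \bw_t := \frac{\int_{\simplex} \bw B_t(\bw)\, \mu(d\bw) + r_t (1,0,0)}{\int_{\simplex} B_t(\bw)\, \mu(d\bw) + r_t}
    \quad \text{and} \quad
    B_{t+1}(\bw) := \inner{\bw}{\bx_t} B_t(\bw) + \pi_{t+1}~.
\end{equation}
It bets $\eta_t := w_t^+ - w_t^-$, which is $\sF_{t-1}$-measurable.
For a level $\alpha \in (0,1)$, its wealth and its alarm time are
\[
    M_t := \prod_{i=1}^t b(\eta_i, \hat p_i) \quad \text{and} \quad \tau := \inf\ \{t \geq 1 : M_t \geq 1/\alpha\}~.
\]
This is Algorithm~1 of \citet{liu2026monitoring}.
We let the recursion continue after the alarm, and empty products equal one.
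The next lemma says that the detector has at least the wealth of the mixture started right after $t_0$.
It is the usual telescoping argument~\citep{cover1991universal}, as in Propositions~2.4 and~3.1 of \citet{liu2026monitoring}.

\begin{lemma}
    \label{lem:mixture}
    For all $t \geq t_0 \geq 0$,
    \[
        M_t \geq \pi_{t_0+1} \int_{\simplex} \prod_{i=t_0+1}^{t} \inner{\bw}{\bx_i} \mu(d\bw)~.
    \]
\end{lemma}

\section{Reciprocal Returns After the Shift}
\label{sec:reciprocal}

This section finds portfolios whose reciprocal wealth shrinks in expectation.
The proof is in Appendix~\ref{app:reciprocal}.

Assume~\eqref{eq:change-point} with $\Delta > 0$.
By the definition of $\Delta$, one of the two risky assets has mean return $1 + \kappa\Delta$ after the shift.
Exchanging the labels of these assets changes neither $\mu$ nor the bound of Lemma~\ref{lem:mixture}, so we may suppose that it is the up asset.
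Since $\kappa \geq 2/3$,
\begin{equation}
    \label{eq:drift}
    \E_{H_1}\left[x_t^+ - 1 \mid \sF_{t-1}\right] \geq 2\Delta/3 \quad \text{for all } t > t_0~.
\end{equation}

\paragraph{Intuition.}
A portfolio that risks the fraction $\sigma := w^+ + w^-$ of its wealth has return $1 + u$ with $|u| \leq \sigma$.
If $\sigma < 1$, then
\begin{equation}
    \label{eq:chord}
    \frac{1}{1+u} = \frac{1-u}{1-u^2} \leq \frac{1-u}{1-\sigma^2}~.
\end{equation}
The right-hand side is \emph{affine} in $u$, and its mean is below one as soon as the mean of $u$ exceeds $\sigma^2$.
By~\eqref{eq:drift}, this happens when $\sigma$ is near $\Delta/3$ and very little is invested in the down asset.

\begin{definition}[Good portfolios]
    Let
    \[
        A := \left\{\bw \in \simplex : \frac{\Delta}{6} \leq w^+ + w^- \leq \frac{\Delta}{2} \text{ and } w^- \leq \frac{\Delta^2}{64}\right\}~.
    \]
\end{definition}

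\begin{lemma}
    \label{lem:good}
    Let $0 < \Delta \leq 1/2$ and assume~\eqref{eq:drift}. Then
    \begin{enumerate}
        \item[(a)] $\mu(A) \geq \Delta^2/80$;
        \item[(b)] $\E_{H_1}\big[\inner{\bw}{\bx_t}^{-1} \mid \sF_{t-1}\big] \leq 1 - \Delta^2/16$ for every $\bw \in A$ and every $t > t_0$.
    \end{enumerate}
\end{lemma}

The set $A$ depends neither on the test observations nor on the number of rounds.
Restricting the prior to it therefore costs a fixed factor, whereas the regret against the best portfolio grows with time.

\section{Statistical Guarantees}
\label{sec:guarantees}

We now state the delay bound and recover the theorem of \citet{liu2026monitoring} from it.
The proofs are in Appendix~\ref{app:guarantees}.

\paragraph{False-Alarm Control.}
We first recall the argument of \citet{shaer2026testing}.
If $\sD_0 \in \sG$, then $b(\eta_t, \hat p_t) \leq 1 + \kappa \eta_t (F(X_t) - 1/2)$.
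Under $H_0$, the right-hand side has mean one given $\sF_{t-1}$, so $(M_t)$ is a nonnegative supermartingale with $M_0 = 1$.
By Ville's inequality, such a process reaches $1/\alpha$ with probability at most $\alpha$.
As the two hypotheses agree up to round $t_0$,
\begin{equation}
    \label{eq:no-alarm}
    \Prob_{H_1}\{\tau > t_0\} = \Prob_{H_0}\{\tau > t_0\} \geq 1 - \alpha~.
\end{equation}
For the upper bounds, this serves only to make conditioning on $\{\tau > t_0\}$ meaningful.

\paragraph{Detection Delay.}
Until the alarm, $1/M_t$ stays above $\alpha$, while Lemmas~\ref{lem:mixture} and~\ref{lem:good} force its mean to decay geometrically.

\begin{theorem}
    \label{thm:delay}
    Assume~\eqref{eq:change-point} with $\Delta > 0$, and let $L := \ln \frac{80}{\alpha \pi_{t_0+1} \Delta^2}$.
    Then, for every integer $m \geq 0$,
    \[
        \Prob_{H_1}\{\tau > t_0 + m \mid \sF_{t_0}\} \leq e^{L - \Delta^2 m/16}
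        \quad \text{and} \quad
        \E_{H_1}[(\tau - t_0)_+ \mid \sF_{t_0}] \leq 1 + \frac{16 (L+1)}{\Delta^2}~.
    \]
\end{theorem}

\begin{corollary}
    \label{cor:original}
    Assume~\eqref{eq:change-point} with $\Delta > 0$, and define $n(t_0)$ by~\eqref{eq:n}. Then
    \begin{enumerate}
        \item[(a)] $\E_{H_1}[(\tau - t_0)_+] \leq n(t_0) + 17/\Delta^2$;
        \item[(b)] $\Prob_{H_1}\{\tau > t_0 + m\} \leq e^{-\Delta^2 m/80}$ for every integer $m \geq n(t_0)$;
        \item[(c)] if $\sD_0 \in \sG$, then $\Prob_{H_1}\{\tau > t_0 + m \mid \tau > t_0\} \leq e^{-\Delta^2 m/80}$ for every integer $m \geq n(t_0)$.
    \end{enumerate}
\end{corollary}

Theorem~4.1 of \citet{liu2026monitoring} is part (a) with $170$ in place of $17$.
Its full version, their Theorem~D.3, adds parts (b) and (c) with $170$ in place of $80$ and an extra factor $1/(1-\alpha)$ in (c).
So, both follow, for every allocation $(\pi_s)$.
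Their heavy-tailed allocation $\pi_s = \ln 2/\ln(s+1) - \ln 2/\ln(s+2)$ is at least $\ln 2/((s+2)\ln^2(s+2))$ by the mean value theorem, and for it
\[
    L \leq \ln\frac{1}{\alpha\Delta^2} + \ln(t_0+3) + 2\ln\ln(t_0+3) + 5~.
\]

\paragraph{Nonstationary Shifts.}
The proof of Theorem~\ref{thm:delay} uses the law of the observations only through~\eqref{eq:drift}.
The theorem thus holds for arbitrary, possibly dependent, observations, provided that
\[
    \E\big[h(\hat p_t - 1/2) - \epsilon(\hat p_t) \mid \sF_{t-1}\big] \geq \Delta \quad \text{for all } t > t_0,
\]
for some fixed sign $h \in \{-1, 1\}$ and some constant $\Delta > 0$.

\paragraph{The Logarithm Is Necessary.}
The lower bound that accompanies the delay theorem also has a short proof, independent of the above.

\begin{theorem}
    \label{thm:lower}
    Suppose that $I := \KL(Q \| P) \in (0, \infty)$, and let $\tau$ be any stopping time with $\Prob_{H_0}\{\tau < \infty\} \leq \alpha$.
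    For every integer $t \geq 1$ such that $\ell := \ln \frac{(1-\alpha)t}{2\alpha} \geq I$,
    \[
        \max_{t_0 \in \{t, \ldots, 2t\}}\ \E_{H_1}[(\tau - t_0)_+] \geq \frac{1-\alpha}{I} \left(\ell - 2 \ln \frac{\ell}{I}\right)~.
    \]
\end{theorem}

As $t \to \infty$, the right-hand side is $\frac{1-\alpha}{I} \ln\frac{t}{\alpha} - \sO(\ln\ln t)$, with a constant that depends only on $\alpha$ and $I$.
This implies Theorem~D.4 of \citet{liu2026monitoring}, whose leading factor is $(1-\alpha)^2/(4I)$.

\section{Discussion}

The delay bound for the restarting universal portfolio rests on three facts.
The detector dominates a mixture started at the shift, the prior gives enough mass to a rectangle of good portfolios, and the reciprocal wealth of each of them contracts in expectation.
The first fact is shared with the original proof.
The other two replace the regret theorem, the equivalence of portfolio and betting comparators, the moment estimates for log-returns, and Bernstein's inequality.

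\paragraph{Limitations And Future Work.}
Our argument needs a mixture, whereas an argument through regret applies to any algorithm with a comparable regret bound and also gives guarantees on individual sequences.
The constants were chosen for easy arithmetic and are not optimal.
As in the original analysis, the upper bound measures the shift by $\Delta^2$ and the lower bound by $\KL(Q \| P)$, so the two match only in their order in $t_0$.
Finally, our extension to nonstationary shifts requires a fixed direction, and it would be useful to have an equally short analysis for shifts that change sign.

\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{Rejection times from regret:}
Passing through a regret bound is a common way to analyze the power of a betting test~\citep{shekhar2021nonparametric,waudbysmith2025universal,shaer2026testing}.
\citet{durand2025power} take this route for bounded observations whose conditional means change over time.
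\citet{saha2026nonpartitioned} also sum restarted universal portfolios with summable weights, and they prove asymptotic delay bounds when both laws are unknown.

\paragraph{Lower bounds on the delay:}
The proof of Theorem~\ref{thm:lower} adapts the argument of \citet{wald1945sequential} for expected sample sizes, which combines a change of measure, Jensen's inequality, and Wald's identity.
A summable weight on the delay takes the place of the disjoint windows used by \citet{lai1998information} and \citet{liu2026monitoring}.
\citet[Section~4.3]{ramdas2026complete} obtains an inequality of the same shape as~\eqref{eq:implicit} below under a different false-alarm constraint.
\citet{tartakovsky2006global} already notes that the worst-case delay is unbounded when the probability of ever raising a false alarm is controlled.

\section{Proofs for Section~\ref{sec:mixture}}
\label{app:mixture}

\subsection{Proof of Lemma~\ref{lem:mixture}}

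Let $Z_t \geq r_t > 0$ be the denominator in~\eqref{eq:allocation}, so that $Z_1 = 1$.
Since $x_t^0 = 1$ and $r_t = \pi_{t+1} + r_{t+1}$,
\[
    Z_t \inner{\bw_t}{\bx_t} = \int_{\simplex} \inner{\bw}{\bx_t} B_t(\bw)\, \mu(d\bw) + r_t = Z_{t+1}~.
\]
Also, $b(\eta_t, \hat p_t) - \inner{\bw_t}{\bx_t} = \kappa (w_t^+ + w_t^- - |w_t^+ - w_t^-|)\, \epsilon(\hat p_t) \geq 0$.
Hence $M_t \geq Z_{t+1} \geq \int_{\simplex} B_{t+1}\, d\mu$.
The claim follows from $B_{t_0+1} \geq \pi_{t_0+1}$ and $B_{i+1}(\bw) \geq \inner{\bw}{\bx_i} B_i(\bw)$.
\qed

\section{Proofs for Section~\ref{sec:reciprocal}}
\label{app:reciprocal}

\subsection{Proof of Lemma~\ref{lem:good}}

Write $\sigma := w^+ + w^-$, so that $\sigma \leq 1/4$ on $A$.

(a) The change of coordinates from $(w^+, w^-)$ to $(\sigma, w^-)$ preserves area.
Since $\Delta^2/64 < \Delta/6$, it maps $A$ onto the whole rectangle $[\Delta/6, \Delta/2] \times [0, \Delta^2/64]$, of area $\Delta^3/192$.
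On $A$, we have $w^0 w^+ \leq 1/4$ and $w^- \leq \Delta^2/64$, so the density of $\mu$ is at least $8/(\pi\Delta)$.
Thus $\mu(A) \geq \Delta^2/(24\pi) \geq \Delta^2/80$.

(b) Let $u := \inner{\bw}{\bx_t} - 1 = w^+ (x_t^+ - 1) + w^- (x_t^- - 1)$, so that $|u| \leq \sigma$.
By~\eqref{eq:drift}, $x_t^- \geq 0$, and $2\Delta/3 \leq 1/3$,
\[
    \E_{H_1}[u \mid \sF_{t-1}]
    \geq \frac{2\Delta}{3} (\sigma - w^-) - w^-
    \geq \frac{2\Delta}{3} \sigma - \frac{\Delta^2}{48}
    = \sigma^2 + \frac{\Delta^2}{16} + \left(\sigma - \frac{\Delta}{6}\right)\left(\frac{\Delta}{2} - \sigma\right)~.
\]
The last product is nonnegative on $A$, so~\eqref{eq:chord} gives
\[
    \E_{H_1}\left[\frac{1}{1+u} \ \middle|\ \sF_{t-1}\right] \leq \frac{1 - \sigma^2 - \Delta^2/16}{1 - \sigma^2} \leq 1 - \frac{\Delta^2}{16},
\]
as claimed.
\qed

\section{Proofs for Section~\ref{sec:guarantees}}
\label{app:guarantees}

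\subsection{Proof of Theorem~\ref{thm:delay}}

Let $t := t_0 + m$, and let $\nu := \mu(\,\cdot \mid A)$.
Restrict the integral in Lemma~\ref{lem:mixture} to $A$, where all returns are at least $3/4$.
Jensen's inequality for $z \mapsto 1/z$ gives
\[
    \frac{1}{M_t} \leq \frac{1}{\pi_{t_0+1}\, \mu(A)} \int_A \prod_{i=t_0+1}^{t} \inner{\bw}{\bx_i}^{-1} \nu(d\bw)~.
\]
For each $\bw \in A$, Lemma~\ref{lem:good}(b) and the tower property show that the product has mean at most $(1 - \Delta^2/16)^m$ given $\sF_{t_0}$.
Since $\tau > t$ implies $1/M_t > \alpha$, Markov's inequality and Lemma~\ref{lem:good}(a) yield
\[
    \Prob_{H_1}\{\tau > t \mid \sF_{t_0}\}
    \leq \frac{1}{\alpha}\, \E_{H_1}\left[\frac{1}{M_t} \ \middle|\ \sF_{t_0}\right]
    \leq \frac{(1 - \Delta^2/16)^m}{\alpha\, \pi_{t_0+1}\, \mu(A)}
    \leq e^{L - \Delta^2 m/16}~.
\]
The expected delay is the sum of these probabilities over $m \geq 0$.
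As $L > 0$, this sum is at most $1 + \int_0^\infty \min\{1, e^{L - \Delta^2 y/16}\}\, dy = 1 + 16(L+1)/\Delta^2$.
\qed

\subsection{Proof of Corollary~\ref{cor:original}}

Since $L = \ln\frac{2}{\alpha\pi_{t_0+1}} + \ln\frac{40}{\Delta^2}$, we have $n(t_0) \geq 20L/\Delta^2$.
Therefore
\[
    1 + \frac{16(L+1)}{\Delta^2} \leq n(t_0) + \frac{17}{\Delta^2}
    \quad \text{and} \quad
    L - \frac{\Delta^2 m}{16} \leq \frac{\Delta^2 m}{20} - \frac{\Delta^2 m}{16} = -\frac{\Delta^2 m}{80}
    \quad \text{for } m \geq n(t_0)~.
\]
Taking expectations in Theorem~\ref{thm:delay} gives (a) and (b).
For (c), average its tail bound over the event $\{\tau > t_0\} \in \sF_{t_0}$, which has positive probability by~\eqref{eq:no-alarm}.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The argument is the same with or without conditioning on $\sD_0$.
Write $\Prob_k$ and $\E_k$ for the law and the expectation under a shift after round $k$.
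Denote the maximum in the theorem by $(1-\alpha) d$, and assume that it is finite, as the claim is trivial otherwise.
Fix $k \in \{t, \ldots, 2t\}$, and let
\[
    N := (\tau - k)_+ \quad \text{and} \quad S := \sum_{i=k+1}^{k+N} \ln \frac{dQ}{dP}(X_i)~.
\]
Under $\Prob_k$, the summands are i.i.d.\ and integrable with mean $I$, and $N$ is an integrable stopping time for $(\sF_{k+j})_{j \geq 0}$.
Wald's identity thus gives $\E_k[S] = I\, \E_k[N]$.
Both $N$ and $S$ vanish outside $\{\tau > k\}$, and $\Prob_k\{\tau > k\} = \Prob_{H_0}\{\tau > k\} \geq 1 - \alpha$.
Hence $\E_k[N \mid \tau > k] \leq d$ and $\E_k[S \mid \tau > k] \leq I d$.

For $j \geq 1$, a change of measure on $\sF_{k+j}$ gives $\Prob_{H_0}\{\tau = k+j\} \geq \E_k[e^{-S} \ind\{N = j\}]$.
We weight this by $j^{-2}$, sum over $j$, and apply Jensen's inequality to the exponential and to the logarithm:
\[
    \sum_{j=1}^{\infty} \frac{\Prob_{H_0}\{\tau = k+j\}}{j^2}
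    \geq (1-\alpha)\, \E_k\left[e^{-S - 2\ln N} \mid \tau > k\right]
    \geq (1-\alpha)\, e^{-Id - 2\ln d}~.
\]
Summed over the $t+1$ values of $k$, the left-hand side is at most $\alpha \sum_{j \geq 1} j^{-2} \leq 2\alpha$.
Therefore
\begin{equation}
    \label{eq:implicit}
    I d + 2 \ln d \geq \ell~.
\end{equation}
If $d \leq \ell/I$, this gives $Id \geq \ell - 2\ln(\ell/I)$.
If $d > \ell/I$, the same inequality holds because $\ell \geq I$.
Multiplying it by $(1-\alpha)/I$ proves the theorem.
\qed

\end{document}
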